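# Exponential Convergence of Dynamic Programming to the LTL Satisfaction Probability Requires a Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate reward turns a Linear Temporal Logic (LTL) objective on a Markov Decision Process (MDP) into a problem that dynamic programming solves without graph analysis. For the standard surrogate reward, the updates converge exponentially, but to a biased value. This work asks how fast $k$ updates can approach the satisfaction probability itself when the surrogate reward may be redesigned. Without memory or extra choices, the best possible error is $\Theta(\log k/k)$, and the standard reward attains it. With nonnegative rewards and $w$ memory states, where $2\le w=o(k)$, it is $\exp(-\Theta(\sqrt{wk}))$. No amount of memory makes nonnegative rewards converge exponentially. A single negative reward, acting as a refundable deposit, removes the bias exactly and gives exponential convergence. Finally, an LTL objective needs such a penalty if and only if it is not a persistence property.

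## I. Introduction

Linear temporal logic (LTL) [1] describes long-running tasks of autonomous systems, such as patrolling a region while avoiding obstacles. On a Markov decision process (MDP), the basic quantity for planning is the maximum probability of satisfying the task. Model checking computes it by analyzing the graph of a product MDP and then solving a reachability problem [2], [3].

Surrogate rewards avoid the graph analysis [4]–[7]. The standard one [5] pays $1-\gamma_B$ and discounts by $\gamma_B$ at each accepting state. When the other states are undiscounted, its Bellman equation can have many solutions [8]. Xuan and Wang [9] proved that policy evaluation started at zero nevertheless converges exponentially to the value function.

However, the value function is not the satisfaction probability. Voloshin et al. [6, Lemma 4.1] bound the difference by $O(1-\gamma_B)$. Reducing this bias weakens the contraction, so the two results together give accuracy $\delta$ only after $O(\delta^{-1}\log\delta^{-1})$ updates. To our knowledge, it has not been asked whether this cost is specific to one reward or inherent in the approach.

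This work answers that question for surrogate rewards that read the labels of a path. They may use memory, randomization, a clock, and choices left to the agent. The optimal errors after $k$ updates are as follows.

| Surrogate reward | Optimal error |
|---|---|
| No memory or choices, any signs | $\Theta(\log k/k)$ |
| Nonnegative, $2\le w=o(k)$ memory states | $\exp(-\Theta(\sqrt{wk}))$ |
| Nonnegative, unlimited memory | $\exp(-o(k))$ |
| One penalty, two memory states | $\exp(-\Theta(k))$ |

The last row reduces the number of updates to $O(\log\delta^{-1})$. The reason for the gap is that nonnegative rewards make it free to imitate a successful path until the imitation fails. A deposit makes every such attempt unprofitable.

## II. Preliminaries

This section recalls Büchi objectives and the standard surrogate reward. It then defines the class of surrogate rewards over which we optimize.

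### A. Modeling LTL objectives as Büchi objectives

**Definition 1.** An MDP with Büchi objective is a tuple $\mathcal M=(S,A,P,B)$. Here $S$ is a finite state set, $A(s)$ is a finite nonempty action set, $P(s,a,s')$ is the transition probability, and $B\subseteq S$ is the set of accepting states. The label $\ell(s)$ is $1$ on $B$ and $0$ elsewhere.

Let $n=|S|$, let $\varepsilon$ be the smallest positive transition probability, and write $(P_af)(s)=\sum_{s'}P(s,a,s')f(s')$. On a path $s_0s_1\cdots$, let $N_t$ count the visits to $B$ before time $t$, and let $N=N_\infty$. The maximum satisfaction probability is
$$p(s)=\max_\pi \mathbb P^\pi_s(N=\infty).$$
Policy evaluation is the special case with one action per state.

Every LTL objective reduces to this model [3]. Specifically, it has a Büchi automaton such that, on every MDP, its maximum satisfaction probability equals $p$ on the product MDP in which the agent also selects the automaton transitions.

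### B. The time scale of an optimal policy

We use standard facts from [2, Ch. 10]. Reachability and Büchi objectives each have a memoryless policy that is optimal from all states. Memoryless policies are deterministic throughout. Fix such a policy $\pi^*$ for the Büchi objective. Then $p=\max_aP_ap$, with the maximum attained by $\pi^*$.

Let $S_0=\{p=0\}$ and $S_1=\{p=1\}$. Under $\pi^*$ both sets are closed, and every bottom strongly connected component (BSCC) lies in one of them. A BSCC is called rejecting if it avoids $B$.

**Definition 2.** The *time scale* $\tau$ is the least positive integer such that $\mathbb P_s^{\pi^*}(s_\tau\in S_0\cup S_1)\ge\frac12$ for all $s$, and $\mathbb P_s^{\pi^*}(N_\tau\ge1)\ge\frac12$ for all $s\in S_1$.

The Markov property and the identity $p(s)=\mathbb E_s^{\pi^*}p(s_t)$ give
$$\mathbb P^{\pi^*}_s(s_t\in S_1)\ge p(s)-2^{-\lfloor t/\tau\rfloor},\tag{1}$$
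$$\mathbb E^{\pi^*}_s\beta^{N_t}\le\Big(\frac{1+\beta}2\Big)^{\lfloor t/\tau\rfloor}\qquad(s\in S_1,\ 0<\beta<1).\tag{2}$$

### C. Surrogate rewards

The standard surrogate reward has reward and discount $(R(s),\Gamma(s))=(1-\gamma_B,\gamma_B)$ on $B$ and $(0,1)$ elsewhere, with $0<\gamma_B<1$. Starting from $Y_{(0)}=0$, dynamic programming gives
$$Y_{(k)}(s)=R(s)+\Gamma(s)\max_a(P_aY_{(k-1)})(s)=\max_\pi\mathbb E^\pi_s\big[1-\gamma_B^{N_k}\big].\tag{3}$$
We generalize it to time-varying reward machines [10].

**Definition 3.** A *surrogate* with horizon $k$ and $w$ modes assigns a finite nonempty set $O_j(q,b)$ of *options* to each $j\in\{1,\dots,k\}$, mode $q\in\{1,\dots,w\}$ and label $b$. An option $(r,g)$ consists of a reward $r\in\mathbb R$ and weights $g\in\mathbb R^w_{\ge0}$ of sum at most $1$. The update is $U_{(0)}=0$ and
$$U_{(j)}(s,q)=\max_{a\in A(s)}\ \max_{(r,g)\in O_j(q,\ell(s))}\Big[r+\sum_{q',s'}g(q')P(s,a,s')U_{(j-1)}(s',q')\Big].\tag{4}$$
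The surrogate is *nonnegative* if every $r\ge0$. It is *Markov* if $w=1$ and every option set is a singleton.

The modes are the memory states. The weight $g(q')$ is a discount factor multiplied by the probability of moving to mode $q'$. With acceptance placed on states, the rewards in [4]–[7] are nonnegative surrogates.

**Remark 1.** Negative rewards have been used for other purposes. Kazemi et al. [11] use them in an average-reward translation for communicating MDPs, and Abate et al. [12] use them to build certificates of almost-sure satisfaction. Le et al. [13] give an exact translation to average reward, whose machine records the MDP transitions seen so far. That machine reads more than the labels, so our lower bounds do not apply to it.

## III. Problem Formulation and main result

This section states the problem, introduces the deposit, and presents the results.

### A. Convergence to the satisfaction probability

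We measure a surrogate with horizon $k$ by
$$\mathrm{err}_k(\mathcal M)=\max_s|U_{(k)}(s,1)-p(s)|.$$
A *family* contains one surrogate for each horizon $k$ and does not depend on $\mathcal M$. It *converges exponentially* if $\mathrm{err}_k(\mathcal M)\le e^{-\Omega(k)}$ for every $\mathcal M$. Asymptotic notation refers to $k\to\infty$, and its constants may depend on $\mathcal M$.

> **Problem Formulation:** Determine how small $\mathrm{err}_k$ can be made by the design of the surrogate. In particular, determine what is needed for exponential convergence.

### B. Surrogate reward with a deposit

Fix $K\ge1$. In mode 1 the agent receives nothing and is not discounted. At any step it may *commit*. It then pays $K-1$ once, moves permanently to mode 2, and receives reward $KR$ with discount $\Gamma$ from that step on. The return is $0$ without a commitment. Otherwise it is $1-K\gamma_B^{N'}$, where $N'$ counts the visits to $B$ from the commitment on.

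For this *deposit surrogate*, (4) becomes $U_{(j)}(s,2)=KY_{(j)}(s)$ and
$$U_{(j)}(s,1)=\max\Big\{\max_a\big(P_aU_{(j-1)}(\cdot,1)\big)(s),\ \ 1-K\big(1-Y_{(j)}(s)\big)\Big\}.\tag{5}$$
The commitment resembles the jump of a limit-deterministic automaton [3]. The deposit acts like an exact penalty in optimization [14].

### C. Overview on main result

The lower bounds use one MDP $\mathcal M_0$ with seven states. A subscript gives the label of a state.

- From the *free* states $f_0,f_1$, the agent chooses $f_0$ or $f_1$ as the next state.
- From the *coin* states $c_0,c_1$, the next state is $c_0$ or $c_1$ with probability $\frac12$ each.
- From the *leaky* states $z_0,z_1$, one action leads to $z_0$. The other leads to $z_1$ or $\bot$ with probability $\frac12$ each.
- The state $\bot$ is absorbing and has label $0$.

Thus $p=1$ on the free and coin states, and $p=0$ on the others.

**Theorem 1.**

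**(a)** Every Markov surrogate has $\mathrm{err}_k(\mathcal M_0)>\frac{\ln k}{32k}$. On every $\mathcal M$, the standard surrogate with $1-\gamma_B=\frac{4\tau\ln k}{k}$ has error $O(\frac{\ln k}{k})$.

**(b)** Every nonnegative surrogate with $w$ modes has
$$\mathrm{err}_k(\mathcal M_0)\ge\tfrac12e^{-\sqrt{7wk}}.\tag{6}$$
For $2\le w=w(k)=o(k)$, some nonnegative family with $w$ modes has error at most $e^{-\Omega(\sqrt{wk})}$ on every $\mathcal M$.

**(c)** If a nonnegative family, with any numbers of modes, has $\mathrm{err}_k(\mathcal M)\to0$ for every $\mathcal M$, then $\mathrm{err}_k(\mathcal M_0)\ge e^{-o(k)}$.

**(d)** For any fixed $\gamma_B$, the deposit family with $K=k$ converges exponentially. Every surrogate has $\mathrm{err}_k(\mathcal M_0)\ge2^{-k-1}$.

The convergence in (d) follows from an explicit bound, which does not require $\gamma_B$ to be close to $1$.

**Theorem 2.** If $K\ge(\gamma_B\varepsilon)^{-n}$, the deposit surrogate satisfies, for all $s$ and $k$,
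$$0\le p(s)-U_{(k)}(s,1)\le2K\Big(\frac{1+\gamma_B}{2}\Big)^{\lfloor k/(2\tau)\rfloor}.$$
Moreover, starting in mode 1, the infinite-horizon value of every memoryless policy on $S\times\{1,2\}$ is at most its satisfaction probability, and the largest such value is $p$.

**Corollary 1.** With $\gamma_B=\frac12$ and $K=(2/\varepsilon)^n$, accuracy $\delta$ is reached after $O\big(\tau(n\log\frac2\varepsilon+\log\frac1\delta)\big)$ updates, with an absolute implied constant. Every memoryless policy that is $\delta$-optimal for this surrogate is $\delta$-optimal for the Büchi objective.

Finally, we identify the objectives that need a penalty. For an LTL objective $\varphi$, consider MDPs whose states are labeled by sets of atomic propositions. Define $p$, surrogates and errors as above, using $\varphi$ and these labels. The objective is a *persistence property* if a deterministic co-Büchi automaton recognizes it [15]. For example, "eventually always $a$" is a persistence property, and "infinitely often $a$" is not.

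**Theorem 3.** Every LTL objective $\varphi$ has an exponentially convergent family with a bounded number of modes. It has an exponentially convergent nonnegative family if and only if it is a persistence property. If it is not, then (6) holds for all nonnegative surrogates on one labeled MDP that depends only on $\varphi$.

## IV. Cost of imitation and proof of the main result

In this section, we first bound how long a failing policy can keep visiting $B$. This gives the upper bounds. We then compare the free, coin and leaky states of $\mathcal M_0$ to obtain the lower bounds.

### A. Visits to accepting states outside $S_1$

**Lemma 1.** Let $0<\beta<1$.

1. If a memoryless $\pi$ has $\mathbb P_s^\pi(N=\infty)<1$, then $\mathbb E_s^\pi\beta^N\ge(\beta\varepsilon)^{n-1}$.
2. If $s\notin S_1$, this bound holds for every policy.
3. There is a constant $H=H(\mathcal M)$ such that $\mathbb P^\pi_s(N\ge i)\le p(s)+He^{-i/H}$ for all $\pi,s,i$.

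*Proof.* In case 1, a rejecting BSCC is reachable from $s$. A shortest path to it has at most $n-1$ transitions and at most $n-1$ accepting states. This path alone gives the bound.

For 2, follow [4] and let each visit to $B$ lead to a new sink with probability $1-\beta$. The probability of reaching the sink is $1-\mathbb E_s^\pi\beta^N$. A memoryless policy maximizes it, and part 1 applies to that policy.

For 3, let $\kappa=(\varepsilon/2)^{n-1}$ and choose an integer $h$ with $2^{-h}\le\kappa/2$. For $s\notin S_1$, part 2 gives
$$\kappa\le\mathbb E_s^\pi2^{-N}\le\mathbb P_s^\pi(N<h)+2^{-h}.$$
Hence $\mathbb P_s^\pi(N\ge h)\le1-\kappa/2$ for every $\pi$. Apply this conditionally at time $0$ and just after visits number $h,2h,\dots$. The probability that $N\ge i$ and $S_1$ is never entered is then at most $(1-\kappa/2)^{\lfloor i/h\rfloor}$. The probability of entering $S_1$ is at most $p(s)$, since $p(s_t)$ is a supermartingale. ∎

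### B. Markov surrogates

The leaky states limit how much one visit to $B$ may pay. The coin states then cannot catch up quickly with the free states.

**Lemma 2.** If a Markov surrogate has $\mathrm{err}_k(\mathcal M_0)\le\delta\le\frac1{16}$, then $8\delta\ge e^{-16\delta k}$.

*Proof.* Let $\psi_{j,b}(x)=r_{j,b}+g_{j,b}x$ be the nondecreasing affine map given by the option at step $j$ and label $b$. Omit the mode and define
$$F_j=\max_bU_{(j)}(f_b),\qquad C_j=\tfrac12\sum_bU_{(j)}(c_b),\qquad D_j=U_{(j)}(\bot),$$
$$Z_j=\max\big\{U_{(j)}(z_0),\ \tfrac12(U_{(j)}(z_1)+D_j)\big\}.$$
The values of $U_{(j)}$ at $f_b,c_b,z_b$ are $\psi_{j,b}$ applied to $F_{j-1},C_{j-1},Z_{j-1}$, respectively, and $D_j=\psi_{j,0}(D_{j-1})$. By induction, $C_j\le F_j$ and $D_j\le Z_j$.

Put $\Lambda_j=\prod_{i=j+1}^kg_{i,0}$. For every $x$,
$$\Lambda_j(\psi_{j,0}(x)-D_j)=\Lambda_{j-1}(x-D_{j-1}).\tag{7}$$
Therefore $x_j:=\Lambda_j(F_j-D_j)$ and $\Lambda_j(Z_j-D_j)$ are nondecreasing in $j$. The latter is at most $2\delta$ at $j=k$. Since $Z_j\ge\frac12(\psi_{j,1}(D_{j-1})+D_j)$, we obtain
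$$\Lambda_j(\psi_{j,1}(D_{j-1})-D_j)\le4\delta.\tag{8}$$

Let $y_j=\Lambda_j(F_j-C_j)\ge0$ and $T_j=\Lambda_j(F_j-\psi_{j,1}(C_{j-1}))\ge0$. By (7),
$$2y_j=x_j-x_{j-1}+y_{j-1}+T_j.\tag{9}$$
We show by induction that
$$y_j\ge\eta_j:=\tfrac12(1-8\delta)^j\big(x_j-\tfrac14\big)^+.$$
This holds at $j=0$ because $x_0=0$. If $x_{j-1}\le\frac14$, it follows directly from (9).

Otherwise $\Lambda_{j-1}>0$, and we put $\lambda=\eta_{j-1}/x_{j-1}\in[0,1]$. The induction hypothesis says that $C_{j-1}\le(1-\lambda)F_{j-1}+\lambda D_{j-1}$. Apply $\psi_{j,1}$, and use $\psi_{j,1}(F_{j-1})\le F_j$ and (8), to get
$$T_j\ge\lambda(x_j-4\delta)\ge(1-16\delta)\eta_{j-1}.$$
Now (9) gives $y_j\ge\frac12(x_j-x_{j-1})+(1-8\delta)\eta_{j-1}\ge\eta_j$.

Finally, $y_k\le2\delta$ and $x_k\ge1-2\delta\ge\frac34$. Thus $8\delta\ge(1-8\delta)^k\ge e^{-16\delta k}$. ∎

### C. Nonnegative surrogates

The next proof is a weighted analogue of the length–width inequality of Moore and Shannon [16], which says that a small network cannot have both long paths and large cuts. We replace their disjoint cuts by a continuum of thresholds.

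For a *node* $v=(j,b,q)$, let $F(v),C(v),Z(v)$ be the values of $U_{(j)}(\cdot,q)$ at $f_b,c_b,z_b$. For an option $o=(r,g)\in O_j(q,b)$ and a next label $b'$, put
$$F^o_{b'}=r+\sum_{q'}g(q')F(j-1,b',q'),$$
and define $C^o_{b'}$ and $Z^o_{b'}$ in the same way. Then
$$F(v)=\max_{o,b'}F^o_{b'},\qquad C(v)=\max_o\tfrac12(C^o_0+C^o_1).\tag{10}$$
Induction gives $C\le F$ for every surrogate. For a nonnegative surrogate, all values are nonnegative, including those at $\bot$. Hence, for every $o$,
$$Z_0^o\le Z(v),\qquad Z^o_1\le2Z(v).\tag{11}$$

**Lemma 3.** If a nonnegative surrogate has $\mathrm{err}_k(\mathcal M_0)\le\delta$ with $0<\delta<\frac12$, then $\ln^2\frac1{2\delta}<7wk$.

*Proof.* Fix $\theta\in(0,1]$. Call a node $v$ *low* if $Z(v)<\theta F(v)$. Set $u(v)=Z(v)/(\theta F(v))$ at low nodes and $u(v)=0$ elsewhere. Let $\Pi_j\in(0,1]$ be the product of $(1-u(v))^2$ over all nodes in layers $1,\dots,j$, with $\Pi_0=1$. We claim that every low node in layer $j$ satisfies
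$$F(v)-C(v)\ge\Pi_jF(v).\tag{12}$$

Layer $0$ has no low nodes. Suppose (12) holds in layer $j-1$. Then every node of that layer satisfies
$$F-C\ge\Pi_{j-1}(F-Z/\theta),$$
since the right side is nonpositive at nodes that are not low. Let $v$ be low in layer $j$, and let $o=(r,g)$ attain $C(v)$. Sum the last inequality with the weights $g$. As $r-r/\theta\le0$, this gives
$$F^o_{b'}-C^o_{b'}\ge\Pi_{j-1}(F^o_{b'}-Z^o_{b'}/\theta).$$
We also have $F(v)\ge F^o_{b'}\ge C^o_{b'}$ and $\Pi_{j-1}\le1$. Therefore
$$F(v)-C^o_{b'}\ge\Pi_{j-1}\big(F(v)-Z^o_{b'}/\theta\big)^+.$$
Average over $b'$ and use (11). With $u=u(v)$,
$$F(v)-C(v)\ge\Pi_{j-1}F(v)\,\frac{(1-u)+(1-2u)^+}{2}\ge\Pi_{j-1}F(v)(1-u)^2.$$
The second inequality is checked separately for $u\le\frac12$ and $u\ge\frac12$. This proves (12).

Now let $\theta\in[2\delta,1]$. At the node $(k,0,1)$ we have $Z\le\delta$ and $1-\delta\le C\le F\le1+\delta$. This node is low, so (12) gives $\Pi_k\le1-C/F\le2\delta$. Equivalently,
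$$\ln\frac1{2\delta}\le\sum_v-2\ln(1-u(v)).$$
Integrate against $d\theta/\theta$ over $[2\delta,1]$. A node with $Z(v)=0$ or $F(v)=0$ contributes zero. For any other node, the substitution $u=Z(v)/(\theta F(v))$ bounds its contribution by
$$2\int_0^1\frac{-\ln(1-u)}u\,du=2\sum_{i\ge1}\frac1{i^2}<\frac72.$$
There are $2wk$ nodes in the sum, which proves the lemma. ∎

The following bound does not depend on the number of modes.

**Lemma 4.** Suppose that only one path starts at a state $y$. Suppose also that, from a state $s$ of a possibly different MDP, some policy produces the first $k$ labels of this path with probability $\mu$. Then every nonnegative surrogate satisfies $U_{(k)}(s,1)\ge\mu\,U_{(k)}(y,1)$.

*Proof.* Write the path as $y_0y_1\cdots$. Let $\mu_j(s)$ be the maximum probability of producing the labels of $y_{k-j},\dots,y_{k-1}$ from $s$, with $\mu_0=1$. We show by induction that $U_{(j)}(s,q)\ge\mu_j(s)U_{(j)}(y_{k-j},q)$.

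This is clear if $j=0$ or $\mu_j(s)=0$. Otherwise the two states have the same label, and $\mu_j(s)=(P_a\mu_{j-1})(s)$ for some action $a$. Use this action with the option $(r,g)$ that is optimal at $(y_{k-j},q)$. Then
$$U_{(j)}(s,q)\ge r+\mu_j(s)\sum_{q'}g(q')U_{(j-1)}(y_{k-j+1},q').$$
The claim follows because $r\ge\mu_j(s)r$. ∎

Let $\mathcal C_L$ be a deterministic cycle of length $L$ with one accepting state. The leaky states can produce its first $k$ labels with probability at least $2^{-\lceil k/L\rceil}$. Thus every nonnegative surrogate satisfies
$$\mathrm{err}_k(\mathcal M_0)\ge2^{-\lceil k/L\rceil}\big(1-\mathrm{err}_k(\mathcal C_L)\big).\tag{13}$$

### D. Proof of Theorem 2

By (3) and Lemma 1(2), $1-Y_{(j)}(s)\ge1/K$ outside $S_1$. The second term of (5) is therefore at most $0$ outside $S_1$ and at most $1$ on $S_1$. In both cases it is at most $p(s)$. Since $P_ap\le p$, induction gives $0\le U_{(j)}(\cdot,1)\le p$.

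For the other direction, follow $\pi^*$ and commit at time $\lfloor k/2\rfloor$ if the state is then in $S_1$. Otherwise never commit. By (1) and (2), with $m=\lfloor k/(2\tau)\rfloor$,
$$U_{(k)}(s,1)\ge p(s)-2^{-m}-K\Big(\frac{1+\gamma_B}2\Big)^m.$$
This implies the stated bound.

Next, take any memoryless policy and condition on the time and state of its commitment. If the conditional satisfaction probability is $1$, the conditional return is $1$. Otherwise, some successor has satisfaction probability below $1$ under the mode-2 policy. Lemma 1(1) at that successor gives
$$\mathbb E\gamma_B^{N'}\ge\gamma_B\varepsilon(\gamma_B\varepsilon)^{n-1}\ge1/K,$$
so the conditional expected return is at most $0$. Paths without a commitment return $0$. Hence the value is at most the satisfaction probability. The policy that follows $\pi^*$ and commits on entering $S_1$ has value $p$. ∎

Corollary 1 follows by substitution.

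### E. Proof of Theorem 1

**(a)** Suppose the error is at most $\delta=\ln k/(32k)$, which is below $\frac1{16}$. Lemma 2 gives $\ln k\ge4\sqrt k$, which is false.

For the upper bound, put $\alpha=1-\gamma_B$. By Lemma 1(3),
$$Y_{(k)}(s)\le\max_\pi\sum_{i\ge1}\alpha\gamma_B^{i-1}\mathbb P^\pi_s(N\ge i)\le p(s)+O(\alpha).$$
By (1) and (2), $Y_{(k)}(s)\ge p(s)-2^{-m}-(1-\alpha/2)^m$ with $m=\lfloor k/(2\tau)\rfloor$. For large $k$ and $\alpha=4\tau\ln k/k$, both subtracted terms are at most $2/k$.

**(b)** Lemma 3 with $\delta=\frac12e^{-\sqrt{7wk}}$ proves (6).

For the upper bound, take $L=\lfloor k/t\rfloor$ consecutive windows of length $t=\lfloor\sqrt{wk}\rfloor$. Let the return be $1$ if each window contains at least $w-1$ visits to $B$, and $0$ otherwise. For $w=2$ this is the dual tribes function [17]. A clock with one bit also appears in the Büchi strategies of [18].

This return needs only $w$ modes, which count the visits in the current window up to $w-1$. At the end of a window, the surrogate resets the counter if the quota is met and uses zero weights if it is not. It pays $1$ when the last window ends with its quota met.

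A return of $1$ requires $N\ge L(w-1)=\Omega(\sqrt{wk})$. Hence Lemma 1(3) gives $U_{(k)}(s,1)\le p(s)+e^{-\Omega(\sqrt{wk})}$.

Conversely, follow $\pi^*$ and put $h=\lfloor t/2\rfloor$. If $s_h\in S_1$, the last $h$ steps of every window start in $S_1$. By (2) with $\beta=\frac12$ and Markov's inequality, each window then misses its quota with probability at most $2^w(3/4)^{\lfloor h/\tau\rfloor}$. Therefore
$$U_{(k)}(s,1)\ge p(s)-2^{-\lfloor h/\tau\rfloor}-L\,2^w(3/4)^{\lfloor h/\tau\rfloor}.$$
Since $w+\ln L=o(\sqrt{wk})$, the error is at most $e^{-\Omega(\sqrt{wk})}$.

**(c)** By (13), $\liminf_k\frac1k\ln\mathrm{err}_k(\mathcal M_0)\ge-(\ln2)/L$ for every $L$. Let $L\to\infty$.

**(d)** Theorem 2 applies with $K=k$ for all sufficiently large $k$, which gives exponential convergence. For any surrogate, induction using (10) gives
$$C(j,0,q)\le(1-2^{-j})F(j,0,q)+2^{-j}U_{(j)}(\bot,q).$$
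In the induction step, bound $C_0^o$ by the hypothesis and $C^o_1$ by $F^o_1$. With $j=k$ and $\delta=\mathrm{err}_k(\mathcal M_0)$, we get $1-\delta\le1+\delta-2^{-k}$. ∎

### F. Proof of Theorem 3

*Every objective.* Store the state of the automaton from Section II-A in the mode, and offer its transitions as options. The deposit surrogate on the product MDP then becomes a surrogate for $\varphi$, with twice as many modes as the automaton has states. Theorem 1(d) gives exponential convergence.

*Persistence properties.* Take the product with a deterministic co-Büchi automaton, and let $n$ be its size. Then $\varphi$ holds exactly when a set $B'$ of product states is visited finitely often. Let the return be $1$ if $s_{\lfloor k/2\rfloor},\dots,s_{k-1}$ all avoid $B'$, and $0$ otherwise. This is a nonnegative surrogate whose modes are the automaton states.

Starting from $B'$, repeatedly add each state at which every action has a successor already added. Let $G$ be the set of remaining states. From $G$ the agent can avoid $B'$ forever, so $G$ is entered with probability at most $p(s)$. From outside $G$, every policy visits $B'$ within $n$ steps with probability at least $\varepsilon^n$. Hence the expected return is at most $p(s)+e^{-\Omega(k)}$.

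Conversely, an optimal finite-memory policy exists [2] and induces a finite Markov chain. This chain is in a BSCC at time $\lfloor k/2\rfloor$ with probability $1-e^{-\Omega(k)}$. The BSCCs that avoid $B'$ have total absorption probability $p(s)$. So the expected return of this policy is at least $p(s)-e^{-\Omega(k)}$.

*Other objectives.* In a deterministic Muller automaton, a *loop* is the state set of a reachable nonempty closed walk. Landweber's theorem [19] states that the language has a deterministic Büchi automaton if and only if every loop containing an accepting loop is accepting. Applied to $\neg\varphi$, it shows that a Muller automaton for $\varphi$ has a rejecting loop inside an accepting loop.

Choose a word $\xi$ leading to a state of the smaller loop. Choose words $\xi_0$ and $\xi_1$ that return to this state and visit exactly the smaller and the larger loop. After taking powers, $|\xi_0|=|\xi_1|$. Then $\xi\xi_{b_0}\xi_{b_1}\cdots$ satisfies $\varphi$ if and only if infinitely many $b_i$ equal $1$.

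Given an MDP $\mathcal M$ with Büchi objective, build a labeled MDP $\mathcal M^\varphi$ as follows.

- Each state $s$ gets an entry corridor spelling $\xi\xi_{\ell(s)}$ and an ordinary corridor spelling $\xi_{\ell(s)}$.
- At the first state of a corridor, the agent selects $a\in A(s)$. The remaining states remember $a$ and offer no choice of action.
- After the corridor, the path enters the ordinary corridor of $s'$ with probability $P(s,a,s')$.

The maximum probability of $\varphi$ from the start of the entry corridor of $s$ is $p(s)$.

Along a corridor, the update (4) composes maps of the form
$$x\mapsto\Big(\max_{(r,g)\in O_j(q,b)}(r+g\cdot x)\Big)_{q}.$$
A composition of two such maps has the same form. Its options consist of one option for the first step and, for each mode, one option for the second. Rewards remain nonnegative, and weights still sum to at most $1$. Since $|\xi_0|=|\xi_1|$, the map of a corridor, truncated at the horizon if necessary, depends only on $\ell(s)$ and on the number of preceding corridors.

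A nonnegative surrogate for $\varphi$ with $w$ modes and horizon $k$ therefore induces a nonnegative surrogate for Büchi objectives with $w$ modes. Its horizon $k'\le k$ is the number of corridors begun in $k$ steps. It does not depend on $\mathcal M$, and its error on $\mathcal M$ is at most $\mathrm{err}_k(\mathcal M^\varphi)$. Consequently, (6) and (13) hold with $\mathcal M_0^\varphi$ and $\mathcal C_L^\varphi$ in place of $\mathcal M_0$ and $\mathcal C_L$. As in Theorem 1(c), exponential convergence is impossible. ∎

**Remark 2.** The sign condition matters because the value must approximate $p$ itself. Adding a constant to every return can remove the negative numbers, but it also shifts the value. The essential feature of the deposit is that a failed attempt scores below making no attempt.

## V. Case Study

In this section, we evaluate the bounds on two examples. The first concerns accuracy and the second concerns model size.

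On $\mathcal M_0$, the limit $V$ of the standard update (3) satisfies $V(z_0)=\frac12V(z_1)$ and $V(z_1)=1-\gamma_B+\gamma_BV(z_0)$. Hence
$$V(z_1)=\frac{2(1-\gamma_B)}{2-\gamma_B},\qquad p(z_1)=0.$$
With $\gamma_B=0.99$, the setting used in [9], a bias of about $0.0198$ remains. Tuning does not remove the cost. By Lemma 2, every Markov surrogate needs more than $700{,}000$ updates to reach error $10^{-6}$.

Now take the deposit surrogate with $\gamma_B=\frac12$ and $K=3$. At $z_0,z_1,\bot$ we have $Y_{(j)}\le\frac23$, so (5) returns exactly $0$ at every update. At the other four states, $1-Y_{(k)}\le(3/4)^{k-1}$. Thus
$$\mathrm{err}_k(\mathcal M_0)\le3\,(3/4)^{k-1},$$
and $53$ updates reach error $10^{-6}$.

The second example is a Markov chain similar to the slow instances in [20]. It has $m$ accepting states in a row. Each advances with probability $\frac12$ and otherwise returns to the first. Advancing from the last leads to a rejecting sink. There is also a separate accepting absorbing state $y$.

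Here $\tau=1$, so Corollary 1 gives error $\frac14$ after $O(m)$ updates. On the other hand, a path from the first state produces $k$ accepting labels with probability at least $1-k2^{-m}$. By Lemma 4, a nonnegative surrogate with error at most $\frac14$ must satisfy $\frac14\ge\frac34(1-k2^{-m})$. It therefore needs at least $\frac23\,2^m$ updates, whatever its memory. The deposit thus gives an exponential saving even for policy evaluation.

## VI. Conclusion and future work

This work determines how fast dynamic programming with a label-based surrogate reward can approach the satisfaction probability. The standard reward has the optimal rate among Markov surrogates. Memory improves the rate to $\exp(-\Theta(\sqrt{wk}))$. Exponential convergence requires a penalty for exactly the LTL objectives that are not persistence properties, and one deposit is enough.

Our bounds count exact updates, and the time scale $\tau$ can itself be exponential in the size of the model. A large deposit may also amplify sampling noise, so its effect on the sample complexity of model-free learning remains to be studied.
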